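\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof that Learning the Positions in CountSketch Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider low rank approximation with a CountSketch whose non-zero positions are learned greedily. \citet{liu2020} proved that on spiked covariance and Zipfian inputs, this sketch beats a random CountSketch by a constant factor. We give a short, self-contained proof that handles both distributions with the same two lemmas. When the rows are nearly orthogonal, the loss of \emph{every} CountSketch equals, up to a factor of about two, the total squared norm of the rows that are not the heaviest in their bins. The first $k$ greedy steps already minimize this quantity, so the remaining steps need no analysis. The proof also lowers the dimension required in the spiked model from order $n^6\ell^2$ to order $n^2$, and raises the Zipfian gap from a constant to $\Omega(\log k)$.
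\end{abstract}

\section{Introduction}
The work of \citet{liu2020} introduced an algorithm for learning where the non-zero entries of a sparse sketch should go. To approximate an $n\times d$ matrix $A$ by one of rank $k$, a sketching algorithm hashes the rows of $A$ into bins, sums each bin with signs, and projects $A$ onto the span of the sums. The classical CountSketch hashes at random, whereas their algorithm chooses the bins greedily using training data. Their main theorem (Theorem~3.1 there) says that the greedy choice wins by a constant factor on two input distributions.

The proof, in Appendix~D of that paper, follows the greedy algorithm through all $n$ steps. For the spiked covariance model, it bounds Gram--Schmidt coefficients by a double induction, estimates the projections of three kinds of rows, and then shows by another induction that no light row ever joins a heavy one. A separate induction treats the Zipfian distribution. The later conference version \citep{li2023} keeps the result, with the same assumption on $d$, and we know of no shorter proof in the literature.

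\paragraph{Our Results.}
We reprove the theorem under weaker hypotheses than the original proof uses (Theorem~\ref{thm:main}). Section~\ref{sec:proof} contains the entire argument and relies only on elementary linear algebra and probability. Two observations remove most of the work. First, the loss is a minimum of linear functions of $AA^\top$, so a single inequality replaces $A$ by a diagonal matrix, for all sketches at once. This takes the place of the Gram--Schmidt and projection estimates. Second, on a diagonal matrix, \emph{any} CountSketch that separates the $k$ heaviest rows is within a factor two of optimal. This takes the place of both inductions over the light rows.

Appendix~\ref{sec:extra} is not needed for the theorem. It recovers the finer conclusions of \citeauthor{liu2020} for the spiked model, treats arbitrary spike parameters, and gives a high-probability version.

\paragraph{Additional Related Work.}
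CountSketch is due to \citet{charikar2004}, and was applied to low rank approximation by \citet{clarkson2013}. \citet{indyk2019} proposed learning its values, and \citet{sakaue2022} proved generalization bounds for learned sparsity patterns. Logarithmic gaps between learned and random hashing on Zipfian data are known for frequency estimation \citep{aamand2019}.

We keep several ideas of \citet{liu2020}, all proved again below. These are that greedy begins by filling the empty bins (their Lemma~D.6), the loss of a bin of orthogonal rows and its lower bound (Observation~D.17), and the count of collisions with heavier rows (Lemma~D.18). Their Corollary~D.16 obtains the factor two for the greedy sketch on Zipfian inputs by summing over its steps. Monotonicity of the projection error in the Gram matrix is a known tool for analyzing the randomized rangefinder; see \citet[Section~11]{martinsson2020} and the related lemma of \citet{witten2015}.

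\section{Preliminaries}
\paragraph{Notation.}
Let $A\in\R^{n\times d}$ have non-zero rows $A_1,\dots,A_n$, and let $k<n\le d$. The \emph{weight} of row $i$ is $a_i=\norm{A_i}_2^2$. We number the rows so that $a_1\ge\dots\ge a_n$, and write $T(t)=\sum_{i>t}a_i$. Factor $A=DV$, where $D=\mathrm{diag}(\sqrt{a_1},\dots,\sqrt{a_n})$ and $V$ has unit rows. The spectral norm
\[
\delta=\delta(A)=\norm{VV^\top-I}_2
\]
measures how far the rows are from orthogonal.

\paragraph{CountSketch.}
A CountSketch is a matrix $S\in\{0,\pm1\}^{k\times n}$ with exactly one non-zero entry in each column. Row $i$ of $A$ lies in \emph{bin} $j$ if $S_{ji}\ne0$. In the classical CountSketch $S_C$, the bins and signs are uniform, mutually independent, and independent of the data.

\paragraph{Problem Definition.}
The loss of $S\in\R^{k\times n}$ is the least squared Frobenius error of an approximation to $A$ that has rank at most $k$ and rows in $\row(SA)$. Since $SA$ has only $k$ rows, the rank constraint is automatic:
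\begin{equation}\label{eq:loss}
\loss(S,A)=\min_{Y\in\R^{n\times k}}\norm{(I-YS)A}_F^2=\sum_{i=1}^n\mathrm{dist}^2(A_i,\row(SA)).
\end{equation}

\section{High-Level Description of the Result}
\subsection{Learning the Positions}
Algorithm~\ref{alg:greedy} is the greedy algorithm in the form analyzed by \citet[Appendix~D]{liu2020}: there are $k$ bins, and rows are placed in non-increasing order of weight. Ties are broken arbitrarily.

\begin{algorithm}[H]
\caption{\textsc{Greedy positions} \citep{liu2020}}\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE a finite non-empty training set $\Tr$ of $n\times d$ matrices
\STATE $S_L\gets 0\in\R^{k\times n}$
\FOR{$i=1$ to $n$}
\STATE choose $j\in[k]$ and $\sigma\in\{\pm1\}$ minimizing $\sum_{A\in\Tr}\loss(S_L+\sigma e_je_i^\top,A)$
\STATE $S_L\gets S_L+\sigma e_je_i^\top$
\ENDFOR
\STATE \textbf{return} $S_L$
\end{algorithmic}
\end{algorithm}

\subsection{The Guarantee for Location Optimization}
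In both distributions the weights are fixed, and only the directions of the rows are random.
\begin{itemize}
\item \textbf{Spiked covariance model.} There are $s<k$ \emph{heavy} rows of weight $\lambda>1$, and the other, \emph{light}, rows have weight $1$. The rows of $V$ are independent uniform unit vectors.
\item \textbf{Zipfian distribution.} The rows are orthogonal. For $j=1,2,\dots$, until the $n$ rows are used up, $2^{j+1}$ rows have weight $n^2/4^j$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $A$ and the matrices in $\Tr$ be drawn from one of the following distributions:
\begin{itemize}
\item[(a)] the spiked covariance model with $k/2+1\le s<k$ and $(\lambda-1)s\ge 9n$;
\item[(b)] the Zipfian distribution with $k\ge100$.
\end{itemize}
Then, with $\eta=1/10$,
\begin{equation}\label{eq:main}
\loss(S_L,A)\le(1-\eta)\,\E_{S_C}\,\loss(S_C,A).
\end{equation}
In case (a) this holds with probability at least $1-400n^2/d$ over the data. In case (b) it always holds, and $1-\eta$ may be replaced by $1/\rho_k$, where $\rho_k=\frac49(\ln k-\frac{25}{12})$.
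\end{theorem}

\begin{remark}
No independence between $A$ and $\Tr$ is assumed. Taking $\Tr=\{A\}$ gives Theorem~3.1 of \citet{liu2020}, and taking a fresh $A$ gives the generalization claim in their Remark~3.2.

The precise form of their theorem, including the expectation over $S_C$, appears in their Corollaries~D.14 and~D.19. For the spiked model they assume
\[
s=\alpha(k-1),\qquad 0.7<\alpha<1,\qquad \ell\ge\frac{(4e+1)n}{\alpha k},\qquad d=\Omega(n^6\ell^2),
\]
and, in proving Lemma~D.12, $k>4e$. Their $\ell$ is the norm of a heavy row in the definition and its squared norm in the calculations; either way $\lambda\ge\ell$. These assumptions imply (a), because $s>0.7(k-1)\ge k/2+1$ and, as $n\ge\alpha k$, we have $(\lambda-1)s\ge4en(k-1)/k\ge9n$. For the Zipfian distribution they obtain a ratio of $1.095$ when $k>2^{10}-2$. In that range $\rho_k>2$.
\end{remark}

\noindent\emph{Proof outline:} Say that a row \emph{collides} if its bin contains an earlier row, and define
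\[
R(S)=\sum_{i\text{ collides}}a_i .
\]
We show that the loss is essentially between $R(S)$ and $2R(S)$, and that $R(S_L)=T(k)$. It then remains to check, for each distribution, that $\E R(S_C)$ exceeds $2T(k)$ by a constant factor.

\section{Analysis of Location Optimization}\label{sec:proof}

\begin{lemma}\label{lem:sandwich}
If $\delta(A)\le1$, then every CountSketch $S$ satisfies
\[
(1-\delta)R(S)\le\loss(S,A)\le2(1+\delta)R(S).
\]
\end{lemma}
\begin{proof}
For any matrix $M$ with $n$ columns, $\norm{MV}_F^2=\mathrm{tr}(MVV^\top M^\top)$ lies between $(1-\delta)\norm{M}_F^2$ and $(1+\delta)\norm{M}_F^2$. Take $M=(I-YS)D$ and minimize over $Y$ to get
\begin{equation}\label{eq:compare}
(1-\delta)\,\loss(S,D)\le\loss(S,A)\le(1+\delta)\,\loss(S,D).
\end{equation}

The rows of $SD$ have disjoint supports, so $\loss(S,D)$ is a sum over the non-empty bins. Consider a bin $B$ whose first row has weight $a$ and whose other rows have total weight $r$. The row $\sqrt{a_i}\,e_i$, $i\in B$, has squared projection $a_i^2/(a+r)$ onto $\sum_{j\in B}\pm\sqrt{a_j}\,e_j$. Hence the loss of the bin is
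\begin{equation}\label{eq:bin}
a+r-\frac{\sum_{i\in B}a_i^2}{a+r}.
\end{equation}
Since $a$ is the largest weight in $B$, we have $a^2-r^2\le\sum_{i\in B}a_i^2\le a(a+r)$. So \eqref{eq:bin} lies between $r$ and $2r$. Summing over the bins gives $R(S)\le\loss(S,D)\le2R(S)$.
\end{proof}

\begin{lemma}\label{lem:greedy}
If each training matrix has linearly independent rows, then Algorithm~\ref{alg:greedy} puts rows $1,\dots,k$ in distinct bins. Consequently $R(S_L)=T(k)$.
\end{lemma}
\begin{proof}
Let $i\le k$, suppose that rows $1,\dots,i-1$ are in distinct bins, and fix $A\in\Tr$. Putting row $i$ in an empty bin makes the row space of the sketched matrix $\mathrm{span}(A_1,\dots,A_i)$. Putting it in an occupied bin gives a proper subspace of this span. That subspace is no closer to any row and misses one of $A_1,\dots,A_i$, so its loss is strictly larger. As this holds for every $A\in\Tr$, an empty bin is chosen. After step $k$ all bins are occupied, so the colliding rows are exactly $k+1,\dots,n$.
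\end{proof}

The rows are linearly independent always in the Zipfian distribution, and almost surely in the spiked model. Under $S_C$, row $i$ collides with probability $p_i=1-(1-1/k)^{i-1}$. For $\delta<1$ the two lemmas therefore give
\begin{equation}\label{eq:ratio}
\frac{\E_{S_C}\,\loss(S_C,A)}{\loss(S_L,A)}\ \ge\ \frac{1-\delta}{1+\delta}\cdot\frac{\E R(S_C)}{2T(k)},
\qquad\text{where}\quad \E R(S_C)=\sum_{i=1}^n p_ia_i .
\end{equation}
To prove Theorem~\ref{thm:main}, we show that this lower bound is at least $10/9$.

\subsection{Spiked covariance model.}\label{sec:spiked}
Two independent uniform unit vectors in $\R^d$ have expected squared inner product $1/d$. Thus
\begin{equation}\label{eq:moment}
\E\,\delta^2\le\E\norm{VV^\top-I}_F^2\le n^2/d,
\end{equation}
and by Markov's inequality $\delta\le1/20$ with probability at least $1-400n^2/d$.

Here $T(k)=n-k$. At least $n-k$ rows collide under any CountSketch, so $R(S_C)\ge n-k+(\lambda-1)H$, where $H$ is the number of heavy rows that collide. By inclusion--exclusion, $p_i\ge(i-1)/k-\binom{i-1}{2}/k^2$. Using $k/2+1\le s<k$,
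\[
\E H=\sum_{i=1}^s p_i\ge\frac1k\binom s2-\frac1{k^2}\binom s3
=\frac{s(s-1)}{2k}\Bigl(1-\frac{s-2}{3k}\Bigr)\ge\frac s4\cdot\frac23=\frac s6 .
\]
Since $(\lambda-1)s\ge9n$, we get $\E R(S_C)\ge n-k+\frac32n\ge\frac52T(k)$. The ratio in \eqref{eq:ratio} is then at least $\frac{19}{21}\cdot\frac54>\frac{10}9$, which proves case (a).

\subsection{Zipfian distribution.}\label{sec:zipf}
Here $\delta=0$. Divide the weights by $n^2$, and for the moment continue their sequence indefinitely, with tail sums $T_\infty(t)$. The first $j$ groups contain $2^{j+2}-4$ rows, and the later groups have total weight $2^{1-j}$. Within a group $T_\infty$ is linear. So if $t+4=2^{j+2}x$ with $1\le x\le2$, then\footnote{The calculations of \citet{liu2020} start the groups at $j=0$. That convention replaces $t+4$ by $t+2$ in this identity. The two consequences we use, $T_\infty(t)\ge8/(t+4)$ and $T_\infty(k)\le9/k$, still hold.}
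\[
(t+4)\,T_\infty(t)=4x(3-x)\in[8,9].
\]
Put $q=1-1/k$. Then $p_i=\frac1k\sum_{t=1}^{i-1}q^{t-1}$ and $\sum_{u\ge1}q^u/u=\ln k$. Since $1+\frac12+\frac13+\frac14=\frac{25}{12}$,
\[
\sum_{i\ge1}p_ia_i=\frac1k\sum_{t\ge1}q^{t-1}T_\infty(t)
\ge\frac8k\sum_{t\ge1}\frac{q^{t+4}}{t+4}
\ge\frac8k\Bigl(\ln k-\frac{25}{12}\Bigr)
\ge2\rho_k\,T_\infty(k).
\]
For $k\ge100$ we have $\rho_k>1.12>10/9$. Deleting the weights with $i>n$ lowers the left side by at most $T_\infty(n)$, and lowers the right side by $2\rho_kT_\infty(n)$, which is more. Hence $\E R(S_C)\ge2\rho_kT(k)$, and the ratio in \eqref{eq:ratio} is at least $\rho_k$. This proves case (b) and completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Conclusion.}
On both distributions, a constant-factor advantage is secured in the first $k$ greedy steps. No later choice can cost more than a factor of about two, and random hashing loses more than that through collisions among the heaviest rows.

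\appendix
\section{Additional Guarantees}\label{sec:extra}

\subsection{Sharper bounds for the spiked covariance model.}
\citet{liu2020} also show that the heavy rows stay alone in their bins, and from this they obtain the ratio $1+1/\alpha$. Both facts follow from \eqref{eq:compare} and \eqref{eq:bin}. Note that \eqref{eq:compare} holds for every $S\in\R^{k\times n}$ and every $\delta$, since its lower bound is trivial when $\delta>1$.

\begin{lemma}\label{lem:isolated}
Consider the spiked model with any $1\le s<k$ and $\lambda>1$, and let $g=\frac{\lambda-1}{\lambda+1}$. With probability at least $1-4n^4/(g^2d)$ over $\Tr$, every heavy row is alone in its bin of $S_L$, and $\loss(S_L,D)=n-k$.
\end{lemma}
\begin{proof}
Let $\bar\delta$ be the average of $\delta(A)$ over $\Tr$. By convexity and \eqref{eq:moment}, $\E\,\bar\delta^2\le n^2/d$. So $\bar\delta\le g/(2n)$ with the stated probability.

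Call a partly built sketch \emph{clean} if all bins are occupied and each heavy row is alone in a bin. By \eqref{eq:bin}, a bin of $c$ light rows costs $c-1$ on $D$, and a lone heavy row costs nothing. Each unplaced light row costs $1$. So a clean sketch has loss $n-k$ on $D$. Adding a light row to a heavy bin raises this to $n-k+g$, because that bin then costs $2\lambda/(\lambda+1)=1+g$.

By Lemma~\ref{lem:greedy}, the sketch is clean after step $k$. Since $s<k$, each later step offers a clean choice. By \eqref{eq:compare}, its average training loss is at most $(1+\bar\delta)(n-k)$, while that of a choice that is not clean is at least $(1-\bar\delta)(n-k+g)$. The latter is larger, as $\bar\delta\,(2(n-k)+g)<g$. So the sketch stays clean.
\end{proof}

On this event, \eqref{eq:compare} gives $\loss(S_L,A)\le(1+\delta)T(k)$, so the factor $2$ disappears from \eqref{eq:ratio}. In case (a) we have $g\ge9/11$, and $\delta\le1/100$ except with probability $O(n^2/d)$. Thus, with probability $1-O(n^4/d)$, the ratio is at least $\frac{99}{101}\cdot\frac52>2.45$. This exceeds $1+1/\alpha$ for every $\alpha>0.7$.

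\begin{remark}
The lemma also covers spike parameters outside case (a). At least $n-k$ rows always collide, and with positive probability $n-1>n-k$ rows do. Hence $\E R(S_C)>T(k)$. So for \emph{all} $1\le s<k$ and $\lambda>1$, inequality \eqref{eq:main} holds with some $\eta=\eta(n,k)>0$, with probability tending to $1$ as $d\to\infty$.

An absolute constant $\eta$, on the other hand, requires an assumption such as $(\lambda-1)s=\Omega(n)$. Indeed, every CountSketch has loss between $(1-\delta)(n-k)$ and $\norm{A}_F^2=n+(\lambda-1)s$. These bounds agree up to a factor $1+o(1)$ when $\delta$, $k/n$ and $(\lambda-1)s/n$ tend to zero.
\end{remark}

\subsection{Removing the expectation.}
Inequality \eqref{eq:main} cannot hold for every outcome of $S_C$, because $S_C=S_L$ with positive probability. It does hold for all but an exponentially small fraction of outcomes.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, and on the same event for the data, $\loss(S_L,A)\le\frac9{10}\loss(S_C,A)$ with probability $1-O(e^{-ck})$ over $S_C$, for an absolute constant $c>0$.
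\end{corollary}
\begin{proof}
We use the inequality of \citet{mcdiarmid1989}: if $Z$ is a function of $m$ independent variables, and changing any one of them changes $Z$ by at most $b$, then $\Pr[Z\le\E Z-u]\le\exp(-2u^2/(mb^2))$ for $u>0$.

In case (a), $H$ equals $s$ minus the number of bins containing a heavy row. Take $Z=H$, $m=s$, $b=1$ and $u=s/600$. Except with probability $e^{-\Omega(k)}$, we have $H\ge0.165s$ and hence $R(S_C)\ge2.48\,T(k)$. Lemmas~\ref{lem:sandwich} and~\ref{lem:greedy} then give a ratio of at least $\frac{19}{21}\cdot1.24>\frac{10}9$.

In case (b), scale the weights as in Section~\ref{sec:zipf}, so that $a_i=\Theta(i^{-2})$. Also $p_i\ge(i-1)/(2k)$ for $i\le k$. For $0<\gamma<1/4$, let $Z$ be the total weight of the colliding rows with $\gamma k<i\le k$. If $k\ge1/\gamma$, then $\E Z=\Omega(\log(1/\gamma)/k)$. Fix an absolute constant $\gamma$ for which this is at least $21/k$; smaller values of $k$ are absorbed by the $O(\cdot)$ in the statement. The variable $Z$ depends only on the bins of the first $k$ rows. Moving one row changes the collision status of at most three rows: itself, one in its old bin, and one in its new bin. So we may take $m=k$, $b=O(k^{-2})$ and $u=1/k$. Except with probability $e^{-\Omega(k)}$, we get $\loss(S_C,A)\ge Z\ge20/k$, whereas $\loss(S_L,A)\le2T(k)\le18/k$.
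\end{proof}

\end{document}
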